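\documentclass[format=acmsmall,nonacm]{acmart}
\usepackage{booktabs}

\newcommand{\ans}{\mathit{ans}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\num}{\mathit{num}}
\newcommand{\ty}[1]{\mathit{#1}}
\newcommand{\Loop}{\mathrm{Loop}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\open}{\mathord{?}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\PSPACE}{\textup{\textsf{PSPACE}}}
\newcommand{\TOWER}{\textup{\textsf{TOWER}}}

\begin{document}

\title{Retrieval and the Limits of Confluence Analysis for the Cognitive
Architecture ACT-R}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The abstract semantics of Gall and Fr\"uhwirth and its translation to Constraint
Handling Rules (CHR) are meant to open ACT-R models to program analysis, in
particular to the confluence test for terminating programs. In that semantics a
retrieval from declarative memory may return any matching chunk, whereas ACT-R
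selects one by activation. This paper asks how much of this selection can be
restored before the analysis breaks down. Throughout, declarative memory is finite
and read-only, rules can observe that a retrieval has failed, and termination and
confluence refer to all states, hence to all memories.

If any matching chunk may be returned, confluence of terminating models is
\PSPACE-complete for declarative chunks with a bounded number of slots. If equal
requests must receive equal answers, the problem is still decidable, but
\TOWER-complete. The worst-case size of a smallest counterexample is then a tower
of exponentials whose height is linear in the number of buffer slots. If the
answer is the most active match under a fixed ranking of the chunks, the problem
is undecidable. Negated slot tests make the second case undecidable as well.

In particular, for retrieval by a fixed ranking, no computable translation to CHR
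can reduce confluence of terminating models to a decidable confluence test.
\end{abstract}

\keywords{ACT-R, operational semantics, confluence, Constraint Handling Rules,
non-elementary complexity, undecidability}

\maketitle

\section{Introduction}

A computational cognitive model explains behavior by a program, and a cognitive
architecture fixes the language of that program. In ACT-R \cite{anderson}, the
program is a set of production rules. The rules inspect a few buffers and fetch
facts, called \emph{chunks}, from a declarative memory. Gall and Fr\"uhwirth
\cite{gf} gave this language an abstract operational semantics and translated it
to Constraint Handling Rules (CHR) \cite{fruehwirth}. The first application they
propose is confluence analysis, because CHR has a confluence test for terminating
programs \cite{abdennadher}. They develop this application in \cite{gfconf}.

The abstraction has a price. ACT-R answers a retrieval with the most active
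matching chunk. Without activations, every matching chunk counts as a possible
answer, and even a model that just recalls one fact is not confluent. The function
that answers requests is a parameter of the semantics, so the natural improvement
is to supply a more faithful one.

In this paper, we determine what this improvement costs. We compare
\emph{arbitrary} retrieval, which may return any match, \emph{repeatable}
retrieval, which answers equal requests equally, and \emph{ranked} retrieval, which
returns the top match in a fixed activation order. Memory is finite and read-only,
and failure is observable. As in CHR, a model is terminating or confluent if it is
so from all states. The contributions are:
\begin{enumerate}
\item a decision procedure for confluence of terminating models under repeatable
 retrieval (section~\ref{sec:upper}),
\item a matching non-elementary lower bound, both on the complexity and on the
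 size of counterexamples (section~\ref{sec:tower}),
\item undecidability under ranked retrieval, and under repeatable retrieval once
 negated slot tests are added (sections~\ref{sec:ranked} and~\ref{sec:negation}),
 and
\item the resulting limits for all translations to CHR (section~\ref{sec:chr}).
\end{enumerate}
Table~\ref{tab:results} also includes arbitrary retrieval, which we settle by
known methods as a baseline.

\begin{table}[htb]
\caption{Confluence of terminating models. The \PSPACE{} upper bounds assume a
fixed bound on the number of slots of declarative types. All lower bounds hold
with three buffers and at most two slots per declarative type.}
\label{tab:results}
\centering
\begin{tabular}{lll}
\toprule
Retrieval & Rules as in \cite{gf} & With negated slot tests\\
\midrule
arbitrary  & \PSPACE-complete & \PSPACE-complete\\
repeatable & \TOWER-complete  & undecidable\\
ranked     & undecidable      & undecidable\\
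\bottomrule
\end{tabular}
\end{table}

The middle row needs the most work. With repeatable retrieval, models can express
program schemas, whose halting and equivalence problems are undecidable
\cite{lpp}. We show that a failure of confluence survives when the memory is
unfolded into terms, and that a very long derivation on such terms can be folded
into a cycle on a finite memory. Termination from all states therefore bounds the
derivations that matter.

Section~\ref{sec:actr} recalls ACT-R, and section~\ref{sec:retrieval} defines the
three mechanisms. Section~\ref{sec:upper} proves decidability. Section~\ref{sec:programs}
translates flowchart programs to models, and section~\ref{sec:lower} uses this
translation for the lower bounds. Earlier work and the origins of the techniques
are discussed in section~\ref{sec:related}.

\section{Description of ACT-R}
\label{sec:actr}

We recall the abstract semantics of \cite{gf} in a compact notation.

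\subsection{Syntax}

Fix a countably infinite set of \emph{values}. A \emph{model} consists of finite
sets of buffers $\mathbb B$, types $\mathbb T$ and rules $\Sigma$. One buffer is
called $\ty{retrieval}$. Every type has a finite list of slots, and some types are
marked as \emph{declarative}. A \emph{chunk} $\tau(v_1,\dots,v_a)$ consists of a
type and a value for each of its slots. There is a special non-declarative type
$\mathtt{chunk}$ without slots, and we write $\bot$ for its only chunk.

A rule $L\Rightarrow R$ has a set $L$ of \emph{tests} ${=}(b,\tau,P)$ and a set $R$
of \emph{actions}. An action is a \emph{modification} ${=}(b,\tau,P)$ or a
\emph{request} ${+}(b,\tau,P)$. Here $b$ is a buffer, and $P$ pairs slots of $\tau$
with values or variables. We assume that rules are well formed. Every variable of
$R$ occurs in $L$, there is at most one action per buffer, and an action names a
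slot at most once. A modified buffer is tested for the same type, and a request to
$\ty{retrieval}$ names a declarative type.

Let $K_0$ consist of the value $\mathtt{nil}$ and the values that occur in rules.
The \emph{width} $n$ of the model is $|\mathbb B|$ times the largest number of
slots of a type; we assume $n\ge1$. We put
$m:=\max\{2,n,|\Sigma|+|\mathbb B|,|\mathbb T|,|K_0|\}$.

\subsection{Operational Semantics}

A \emph{cognitive state} $\gamma$ maps every buffer to a chunk and a delay in
$\{0,1\}$. For any object $o$, let $V(o)$ be the set of values in it. Thus
$|V(\gamma)|\le n$. We say that $o$ is \emph{over} $X$ if $V(o)\subseteq X$.

\begin{definition}[cue]
A \emph{cue} is a chunk of a declarative type in which some slots, possibly none,
are \emph{open} and hold the symbol $\open$. A chunk \emph{matches} a cue if it has
the same type and agrees with it in all slots that are not open.
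\end{definition}

\begin{definition}[step]
There are two kinds of \emph{steps} from $\gamma$ to $\gamma'$.
\begin{description}
\item[Apply] A rule \emph{matches} $\gamma$ under a substitution if every tested
 buffer has delay $0$ and holds a chunk with the tested type and slot values. Its
 actions are then executed under this substitution. A modification overwrites the
 named slots. A request to $\ty{retrieval}$ \emph{asks} the cue $q$ whose open
 slots are those that it does not name. The buffer receives an \emph{answer} $c$
 with delay $1$, where $c$ matches $q$ or $c=\bot$. A request to another buffer
 installs the described chunk with delay $0$ and with $\mathtt{nil}$ in the
 remaining slots.
\item[No Rule] The delay of one buffer changes from $1$ to $0$.
\end{description}
\end{definition}

Section~\ref{sec:retrieval} specifies which answers are permitted. Since
\cite{gf} requires every action to have an effect, a failed retrieval needs an
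answer too. We use $\bot$, which a rule recognizes by the ordinary test
${=}(\ty{retrieval},\mathtt{chunk},\emptyset)$.

\begin{lemma}[properties of steps]
\label{lem:steps}
Consider a step from $\gamma$ to $\gamma'$ with cue $q$ and answer $c$. If it asks
no cue, read $V(q)=V(c)=\emptyset$.
\begin{enumerate}
\item $\gamma'$ is determined by $\gamma$, by $c$ and by the chosen rule or buffer.
\item $V(q)\subseteq K_0\cup V(\gamma)$ and
 $V(c)\subseteq V(\gamma')\subseteq K_0\cup V(\gamma)\cup V(c)$.
\item If a map $h$ on values fixes $K_0$ pointwise, the same rule or buffer gives a
 step from $h(\gamma)$ to $h(\gamma')$ with cue $h(q)$ and answer $h(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The substitution is read off from $\gamma$, and actions only copy values. Tests
only demand types, delays and equalities, all of which $h$ preserves.
\end{proof}

In \cite{gf}, values are identifiers of chunks in a store, and every action adds a
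chunk to that store. A rule can neither read the identifier of the chunk in a
buffer nor inspect a chunk outside the buffers. We therefore assume that the
values in $K_0$ name chunks, and we omit the store. Otherwise two derivations could
be non-joinable merely because of leftover chunks. Section~\ref{sec:scheme} shows
that the lower bounds do not depend on omitting the store.

\section{Retrieval Mechanisms as Instances of the Abstract Semantics}
\label{sec:retrieval}

\subsection{Definition of the Mechanisms}

The abstract semantics keeps the data of modules in the \emph{additional
information} $\upsilon$ of a state and leaves the request function to the
architecture. We consider three choices.

\begin{definition}[retrieval mechanisms]
A \emph{memory} $\upsilon$ contains a finite set $M$ of chunks of declarative
types. If no chunk of $M$ matches a cue $q$, the only permitted answer is $\bot$.
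Otherwise the permitted answers are as follows.
\begin{description}
\item[Arbitrary] Every chunk of $M$ that matches $q$ is permitted.
\item[Repeatable] The memory also contains a function $\ans$ that selects a match
 in $M$ for every cue that has one. Only $\ans(q)$ is permitted. We put
 $\ans(q):=\bot$ for the other cues.
\item[Ranked] The memory also contains a linear order on $M$. Only the greatest
 match is permitted.
\end{description}
A \emph{state} is a pair $\langle\gamma;\upsilon\rangle$. A \emph{transition}
performs a step whose answer, if there is one, is permitted. It leaves $\upsilon$
unchanged.
\end{definition}

Ranked retrieval describes fixed, distinct activation levels. Repeatable retrieval
allows the activation of a chunk to depend on the cue.

Call a partial function $\alpha$ on cues \emph{consistent} if every $\alpha(q)$
matches $q$ or is $\bot$, and no chunk in its range matches a cue that it maps to
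$\bot$. A consistent function with finite domain extends to a repeatable memory:
let $M$ be its range without $\bot$, and choose the missing answers freely among the
matches.

\subsection{The Confluence Problem}

\begin{definition}[termination and confluence]
Fix a mechanism. A model is \emph{terminating} if no state has an infinite
derivation. Two states are \emph{joinable} if some state is reachable from both.
The model is \emph{confluent} if any two states reachable from a common state are
joinable. A \emph{counterexample} is a state with two immediate successors that
are not joinable.
\end{definition}

By Newman's lemma \cite{newman}, a terminating model is confluent if and only if it
has no counterexample. Equivalently, every state reaches exactly one \emph{final}
state, that is, a state without transitions. Every cue has an answer, so finality
depends only on $\gamma$.

The \emph{confluence problem} asks whether a given model is confluent. The model is
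promised to terminate under the same mechanism, and all our reductions keep this
promise. Each state reaches only finitely many states, so non-confluence is
semi-decidable.

Each mechanism in our list restricts the transitions of the previous one without
changing finality. A terminating and confluent model therefore stays so as we move
down the list, and the coarser mechanisms give sufficient tests for the finer ones.

\begin{example}[recall and counting]
\label{ex:count}
A model that asks $\ty{succ}(x,\open)$ once and then stops is confluent under
repeatable retrieval. It is not confluent under arbitrary retrieval, since $M$ may
offer two successors. A model that keeps asking for the successor of the last
answer is not terminating, since $M$ may contain a cycle.
\end{example}

Let $\exp_0(x):=x$ and $\exp_{k+1}(x):=2^{\exp_k(x)}$. The class \TOWER{} consists of
the problems decidable in time $\exp_{p(\ell)}(1)$ on inputs of length $\ell$, for
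some elementary function $p$. Completeness refers to elementary reductions, and no
complete problem has an elementary algorithm \cite{schmitz}.

\subsection{Arbitrary Retrieval}

Under arbitrary retrieval it suffices to know the memory locally. The argument is
a variant of the standard one for database-driven systems, cf.\ \cite{bst}.

\begin{lemma}[upper bound for arbitrary retrieval]
\label{lem:pspace}
For every fixed bound on the number of slots of declarative types, the confluence
problem under arbitrary retrieval is in \PSPACE.
\end{lemma}
\begin{proof}
A \emph{table} over $X$ is a set of cues over $X$ that is closed under opening
slots. A non-deterministic algorithm keeps two cognitive states
$\gamma_1,\gamma_2$ and a table $S$ over $X:=K_0\cup V(\gamma_1)\cup V(\gamma_2)$.
Initially it guesses $\gamma_1=\gamma_2$ and $S$.

In each move it guesses a step from one $\gamma_i$. If the step has cue $q$ and
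answer $c$, it also guesses a table $S'$ over $X\cup V(c)$ whose cues over $X$ are
exactly those of $S$. It checks that $c\in S'$ if $c\ne\bot$, and that
$q\notin S'$ if $c=\bot$. Then it updates $\gamma_i$ and restricts the table to
the new $X$. It accepts when $\gamma_1$ and $\gamma_2$ are final and different. At
most $|K_0|+3n$ values are in use at any time, so polynomial space suffices.

If some state reaches two final states, the algorithm can follow both derivations,
using the tables of cues that have a match in $M$.

Conversely, take an accepting run. Rename values so that a value that enters $X$
has never been used before. Then each cue is over the current set of values during
an interval of time, and it is in the table either always or never during that
interval. For every cue that is ever in the table, put one chunk into $M$ by
filling its open slots with fresh values. All answers other than $\bot$ are then in
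$M$. If an asked cue has a match in $M$, it arises by opening slots of a cue from
some table. It is therefore in that table, and also in the table at the time it is
asked. So the answers $\bot$ are permitted as well, and a state with memory $M$
reaches two final states. Savitch's theorem completes the proof.
\end{proof}

\section{Decidability for Repeatable Retrieval}
\label{sec:upper}

The previous algorithm forgets values that leave the buffers. This is no longer
exact under repeatable retrieval, because a model can recover them by asking the
same cues again. We bound the size of a smallest counterexample instead. The number
of slots is not restricted in this section.

\subsection{Unfolding of Memories}

We replace every retrieved value by a term that records how it was obtained.

\begin{definition}[unfolding]
Let $\langle\gamma;(M,\ans)\rangle$ be a state and $K:=K_0\cup V(\gamma)$. We define
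\emph{terms} and a map $h$ from terms to values by induction.
\begin{itemize}
\item Every $v\in K$ is a term, and $h(v):=v$.
\item Let $q$ be a cue over terms with $\ans(h(q))\ne\bot$, and let $s$ be an open
 slot of $q$. Then the formal pair $q.s$ is a new term, and $h(q.s)$ is the value
 of $\ans(h(q))$ in slot $s$. The elements of $V(q)$ are the \emph{arguments} of
 $q.s$.
\end{itemize}
For a cue $q$ over terms, let $\ans^*(q):=\bot$ if $\ans(h(q))=\bot$. Otherwise
$\ans^*(q)$ is $q$ with $q.s$ in every open slot $s$. A \emph{derivation in the
unfolding} is a sequence of steps from $\gamma$ that uses terms as values and
$\ans^*$ for the answers.
\end{definition}

By construction, $h(\ans^*(q))=\ans(h(q))$. Hence $h$ maps derivations in the
unfolding to derivations from the given state, by lemma~\ref{lem:steps}. Moreover,
$\ans^*$ is consistent. Indeed, if $\ans^*(q')$ matches $q$, then
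$\ans(h(q'))\in M$ matches $h(q)$, and so $\ans^*(q)\neq\bot$.

In the next two subsections, fix a derivation $\gamma_0,\dots,\gamma_N$ in an
unfolding and put $V_t:=K\cup V(\gamma_t)$. An \emph{interval}
$[i,j]\subseteq[0,N]$ has \emph{length} $j-i$. Its steps are those from $\gamma_t$
to $\gamma_{t+1}$ with $i\le t<j$.

\subsection{Folding of Derivations}

\begin{definition}[interface]
The \emph{interface} $X_t$ of an interval $J$ at time $t\in J$ is the set of terms
that lie in $V_{t'}\cap V_{t''}$ for some $t',t''\in J$ with $t'\le t\le t''$.
\end{definition}

Clearly $V_t\subseteq X_t$, and
\begin{equation}
\label{eq:convex}
X_t\cap X_{t''}\subseteq X_{t'}\qquad\text{for } t\le t'\le t''\text{ in }J.
\end{equation}
A long interval with small interfaces can be closed to a cycle, just as a long
chain of successors can in example~\ref{ex:count}.

\begin{lemma}[folding]
\label{lem:fold}
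For $B\ge1$ let
\[
g:=m(B+1)^m,\qquad p:=(B+1)(2g)^m(2g+2)^g,\qquad R(B):=(B+1)^{(B+1)(3p+1)} .
\]
If an interval $J$ has length at least $R(B)$ and all its interfaces have at most
$B$ elements, then the model is not terminating under repeatable retrieval.
\end{lemma}
\begin{proof}
\emph{Choice of four times.} Color each pair $t<t'$ in $J$ by $|X_t\cap X_{t'}|$.
By Ramsey's theorem, every $r$-coloring of the pairs of $r^{rs}$ points, $r\ge2$,
has a monochromatic set of $s$ points. So there is a monochromatic $H\subseteq J$
with $3p+1$ elements. Let $Z:=X_{\min H}\cap X_{\max H}$. By \eqref{eq:convex}, $Z$
is contained in $X_t\cap X_{t'}$ for all $t<t'$ in $H$. The sizes agree, so all
these intersections equal $Z$. Note that $K\subseteq Z$.

For $t\in H$, enumerate $X_t$, starting with $Z$ in one fixed order. The
\emph{profile} of $t$ consists of the following data, with every term replaced by
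its position in the enumeration:
\begin{itemize}
\item $|X_t|$ and $\gamma_t$;
\item for every cue $q$ over $X_t$, whether $q$ is asked in a step of $J$ that ends
 at or before time $t$;
\item for every cue $q$ over $X_t$, the answer $\ans^*(q)$ if it is over $X_t$
 (this includes $\bot$), and a marker otherwise.
\end{itemize}
There are at most $g$ cues and at most $g$ chunks over $X_t$, hence at most $p$
profiles. Taking every third element of $H$, we find $t_1<t_2<t_3<t_4$ in $H$ such
that $t_1$ and $t_4$ have the same profile.

\emph{The cycle.} Let $\pi:X_{t_4}\to X_{t_1}$ be the bijection that preserves
positions. It fixes $Z$ and maps $E:=X_{t_4}\setminus Z$ onto
$A:=X_{t_1}\setminus Z$. Let $\varphi$ agree with $\pi$ on $E$ and be the identity
elsewhere. Then $\varphi$ fixes $X_{t_1}\supseteq K$, and
$\varphi(\gamma_{t_4})=\gamma_{t_1}=\varphi(\gamma_{t_1})$. By
lemma~\ref{lem:steps}, $\varphi$ maps the steps of $[t_1,t_4]$ to a cycle of steps.
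It remains to find a memory that permits their answers.

Call a cue \emph{local} if it is over $V_t$ for some $t\in[t_1,t_4]$. We claim:
\begin{quote}
$(*)$ If $q\ne q'$ are local and $\varphi(q)=\varphi(q')$, then, possibly after
exchanging them, $q'$ is over $X_{t_4}$ and $q=\pi(q')$.
\end{quote}
Let $q$ be over $V_t$ and $q'$ over $V_{t'}$. The only pairs of different terms
that $\varphi$ identifies are $\{\pi(e),e\}$ with $e\in E$. So we may assume that
$q$ contains a term of $A$ and $q'$ a term of $E$. By \eqref{eq:convex}, no term of
$A$ occurs at a time $\ge t_2$ in $J$, and no term of $E$ occurs at a time
$\le t_3$ in $J$. Thus $t<t_2$ and $t'>t_3$, and $q$ contains no term of $E$.
Wherever the two cues differ, $q'$ therefore holds some $e\in E$ and $q$ holds
$\pi(e)$. A term common to both lies in
$X_t\cap X_{t'}\subseteq X_{t_2}\cap X_{t_3}=Z$. This proves $(*)$.

\emph{The memory.} For every cue $q$ asked in $[t_1,t_4]$, put
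$\alpha(\varphi(q)):=\varphi(\ans^*(q))$.

To see that $\alpha$ is well defined, let $q=\pi(q')$ as in $(*)$, with both cues
asked in $[t_1,t_4]$. Since $q'$ is asked by time $t_4$, the profiles show that $q$
is asked in $J$ by time $t_1$. It is asked again after $t_1$, so $\ans^*(q)$ is in
the retrieval buffer on both sides of $t_1$ and is over $X_{t_1}$. The profiles now
show that $\ans^*(q')$ is over $X_{t_4}$ and that $\pi(\ans^*(q'))=\ans^*(q)$. Hence
$\varphi(\ans^*(q'))=\varphi(\ans^*(q))$.

To see that $\alpha$ is consistent, let $q$ be asked in $[t_1,t_4]$ with
$\ans^*(q)=\bot$. Suppose that $\varphi(c)$ matches $\varphi(q)$ for an answer $c$
received in $[t_1,t_4]$. Obtain $q'$ from $c$ by opening the slots that are open in
$q$. Then $q'$ is local and $\varphi(q')=\varphi(q)$. Since $c$ matches $q'$ and
$\ans^*$ is consistent, $\ans^*(q')\ne\bot$, so $q\ne q'$. By $(*)$, one of the two
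cues is the image of the other under $\pi$. As only one of them fails, this
contradicts the equality of the profiles.

Thus $\alpha$ extends to a finite repeatable memory, on which the cycle is a
derivation.
\end{proof}

\subsection{Intervals with Small Interfaces}

Interfaces can be large. For instance, one slot may run far ahead along a list
that another slot traverses later. But the two slots then look unrelated in a
shorter interval. We show that this can happen at most $n$ times in succession.

\begin{definition}[degree]
For an interval $I$, let $P^I$ be the set of terms $q.s$ such that $q$ is asked in
$I$. For $t\in I$, let $D^I_t$ be the least set that contains every $v\in P^I$
whose arguments all lie in $V_t\cup D^I_t$. The \emph{degree} of $I$ is
\[
d(I):=\max_{t\in I}\,|V_t\cap D^I_t| .
\]
\end{definition}

The degree counts current terms that the retrievals of $I$ can rebuild from other
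current terms. Since $P^I\cap K=\emptyset$, we have $0\le d(I)\le n$.

\begin{lemma}[shrinking]
\label{lem:shrink}
Let $I=[i,j]$ and $1\le \ell\le j-i$. Then $I$ has a subinterval $I'$ of length
$\ell$ with $d(I')<d(I)$, or all interfaces of $J:=[i+\ell,j]$ have at most
$B(\ell):=(4m)^{(m+2)^{2\ell}}$ elements.
\end{lemma}
\begin{proof}
Write $D_t$ for $D^I_t$. For $i\le t<j$, lemma~\ref{lem:steps} gives
$V_{t+1}\subseteq V_t\cup D_t$. Hence $D_{t+1}\subseteq D_t$ by minimality, and
\begin{equation}
\label{eq:future}
V_{t'}\subseteq V_t\cup D_t\qquad\text{for } i\le t\le t'\le j .
\end{equation}
Define the \emph{height} $\hgt_t(v)$ of a term as $0$ if $v\notin D_t$, and
otherwise as $1$ plus the largest height of an argument, where
$\max\emptyset=0$. Induction on terms gives $\hgt_{t+1}(v)\le\hgt_t(v)$. Let
$\delta_t:=\max_{v\in V_t}\hgt_t(v)$. A term of $V_{t+1}$ lies in $V_t$ or has all
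its arguments in $V_t$, so $\delta_{t+1}\le\delta_t+1$.

\emph{Case 1: $\delta_{u}>2\ell$ for some $u\in J$.} Let $I':=[u-\ell,u]$ and
$t\in I'$. Then $\delta_t>\ell$. So there are $v_0,\dots,v_\ell\in D_t$ such that
$v_0\in V_t$ and each $v_{k+1}$ is an argument of $v_k$. These $\ell+1$ terms have
different nesting depths, so they stem from different cues. At most $\ell$ cues are
asked in $I'$. Hence there is a least $k$ with $v_k\notin D^{I'}_t$.

If $k=0$, then $v_k\in V_t$. Otherwise $v_k$ is an argument of
$v_{k-1}\in D^{I'}_t$, so it lies in $V_t\cup D^{I'}_t$, and again $v_k\in V_t$.
Since $D^{I'}_t\subseteq D_t$, we obtain $V_t\cap D^{I'}_t\subsetneq V_t\cap D_t$.
This holds for every $t\in I'$, so $d(I')<d(I)$.

\emph{Case 2: $\delta_u\le2\ell$ for all $u\in J$.} Let $v$ lie in the interface
$X_t$ of $J$. As $v$ occurs at or after $t$, \eqref{eq:future} gives
$v\in V_t\cup D_t$. As $v\in V_u$ for some $u\le t$ in $J$, we have
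$\hgt_t(v)\le\hgt_u(v)\le2\ell$.

Let $b_k$ be the number of terms of height at most $k$ in $V_t\cup D_t$. Then
$b_0\le|V_t|\le3m$. A term of $D_t$ is determined by a type, a slot and a tuple of
entries, each of which is $\open$ or a term of $V_t\cup D_t$ of smaller height.
Hence $b_{k+1}\le3m+m^2(b_k+1)^m$. Induction gives $b_k+1\le(4m)^{(m+2)^k}$, and so
$|X_t|\le B(\ell)$.
\end{proof}

\subsection{Size of Counterexamples}

Let $\ell_0:=1$ and $\ell_{k+1}:=\ell_k+R(B(\ell_k))$. There is an absolute
constant $\kappa$ with $\ell_{k+1}+m\le\exp_\kappa(\ell_k+m)$. Thus
$\ell_{n+1}\le\exp_{O(n)}(m)$.

\begin{lemma}[length of derivations]
\label{lem:length}
If the model terminates under repeatable retrieval, every derivation in an
unfolding has fewer than $\ell_{n+1}$ steps.
\end{lemma}
\begin{proof}
Let $I$ have length at least $\ell_{k+1}$, and apply lemma~\ref{lem:shrink} with
$\ell=\ell_k$. The second alternative contradicts termination by
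lemma~\ref{lem:fold}. So $I$ has a subinterval of length $\ell_k$ and smaller
degree. Starting from length $\ell_{n+1}$, the degree would drop $n+1$ times, which
is impossible.
\end{proof}

\begin{theorem}[upper bound for repeatable retrieval]
\label{thm:upper}
Under repeatable retrieval, every terminating model that is not confluent has a
counterexample with $|M|\le\exp_{O(n)}(m)$. The confluence problem is in \TOWER.
\end{theorem}
\begin{proof}
Let $\langle\gamma;\upsilon\rangle$ be a counterexample, with non-joinable
successors $\langle\gamma_1;\upsilon\rangle$ and $\langle\gamma_2;\upsilon\rangle$.
In its unfolding, the same rules or buffers give steps from $\gamma$ to some
$\gamma_1^*$ and $\gamma_2^*$, and $h(\gamma_i^*)=\gamma_i$ by
lemma~\ref{lem:steps}. These are not joinable in the unfolding, because $h$ would
map joining derivations to joining derivations.

Every cognitive state has at most $m$ steps in the unfolding. By
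lemma~\ref{lem:length}, all derivations from $\gamma$ together ask at most
$S:=m^{\ell_{n+1}}$ cues. The restriction of $\ans^*$ to these cues is consistent,
so it extends to a memory $\upsilon'$ with at most $S$ chunks. The derivations from
$\langle\gamma;\upsilon'\rangle$ are exactly those in the unfolding. Hence this
state is a counterexample.

To decide confluence, enumerate all states with at most $S$ chunks in memory, up to
renaming of values outside $K_0$. For each of them, compute the finite graph of
reachable states. This takes time elementary in $S$ and the length of the model.
\end{proof}

\section{Translation of Flowchart Programs to ACT-R Models}
\label{sec:programs}

A lower bound has to control all states, including those that no intended
computation reaches. We deal with this once, by a translation from a small
imperative language.

\subsection{Flowchart Programs}

\begin{definition}[program]
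A \emph{program} is a finite deterministic flowchart. It has \emph{registers} that
hold values and \emph{flags} that hold bits. Its instructions are:
\begin{itemize}
\item copy a register, set a flag to $0$ or $1$, or branch on a flag;
\item branch on whether $p(x)\in M$, for a one-slot type $p$ and a register $x$;
\item $y:=e[x,\open]$ or $y:=e[\open,x]$, for a two-slot type $e$. This asks the
 indicated cue and copies the open slot of the answer to $y$. If the answer is
 $\bot$, it jumps to $\kw{reject}$.
\end{itemize}
Execution ends at the locations $\kw{accept}$ and $\kw{reject}$. A
\emph{configuration} consists of a location and the contents of all registers and
flags. It is \emph{initial} if the location is the entry and all flags are $0$.

Under repeatable or ranked retrieval, a program is \emph{mortal} if it ends from
every configuration on every memory. It \emph{accepts} a memory if it reaches
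$\kw{accept}$ on it from some initial configuration.
\end{definition}

We write $p(x)$ also for the truth value of $p(x)\in M$. The statement
$\kw{require}\ C$ rejects unless the Boolean combination $C$ of flags and such
truth values holds. A variable of finite range can be kept in the location, by
copying the program once for each of its values. Programs cannot compare registers.

\subsection{Translation Scheme}
\label{sec:scheme}

\begin{definition}[translation of programs]
The model of a program has the buffers $\ty{goal}$, $\ty{retrieval}$ and
$\ty{imaginal}$. Its declarative types are the types used by the program. The goal
type has a slot $\ty{pc}$ and one slot per register and flag, and $z$ is a further
type with one slot. Every rule tests $\ty{pc}$ for a constant and updates it.
\begin{itemize}
\item A copy or a flag assignment becomes one rule. A branch on a flag becomes two
 rules, which test the flag for $0$ and for $1$.
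\item An instruction that consults the memory becomes three rules. The first asks
 the cue and moves to an auxiliary location. There, one rule tests
 $\ty{retrieval}$ for the requested type and the other for $\bot$. Each completes
 the instruction accordingly.
\item For $i=0,1$, a \emph{start rule} moves from a new location $\ty{start}$ to the
 entry, sets all flags to $0$ and requests $z(i)$ in $\ty{imaginal}$.
\item For $i=0,1$, a rule at $\kw{reject}$ tests $\ty{imaginal}$ for $z(i)$,
 requests $z(1-i)$ and moves to $\ty{clean}$. A rule at $\ty{clean}$ requests
 $z(0)$ and moves to $\ty{done}$.
\end{itemize}
There are no rules at $\kw{accept}$ and $\ty{done}$.
\end{definition}

The translation takes polynomial time, and the width is linear in the number of
registers and flags.

\begin{lemma}[correctness of the translation]
\label{lem:compile}
Under repeatable or ranked retrieval, the model of a mortal program is terminating.
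It has a counterexample with memory $\upsilon$ if and only if the program accepts
$\upsilon$. For programs that never consult the memory, the same holds under
arbitrary retrieval.
\end{lemma}
\begin{proof}
A derivation has at most three consecutive \emph{no rule} steps. Apart from at most
one rule application at its beginning and two at its end, its rule applications
follow an execution of the program from some configuration. Here a flag slot that
holds a value other than $0$ and $1$ may be read as $0$, since a branch on it just
blocks the model. Mortality therefore implies termination.

Let $\bar\sigma$ be the state $\sigma$ with all delays set to $0$. A \emph{no rule}
step does not change $\bar\sigma$. If a rule leads from $\sigma$ to $\sigma'$, it
also matches $\bar\sigma$, and it leads from there to $\sigma'$ up to delays. Every
final state satisfies $\sigma=\bar\sigma$. Answers are unique, no rule moves to
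$\ty{start}$, and the two start rules are the only pair that can match the same
state. Hence all maximal derivations from a state that is not at $\ty{start}$ apply
the same rules and end in the same final state.

From a state at $\ty{start}$, each start rule leads to one final state. Both
derivations simulate the program from the same initial configuration, and they
differ only in $\ty{imaginal}$. If the program rejects, both end with $z(0)$ and the
final states agree. If it accepts, they end with $z(0)$ and $z(1)$, and
$\bar\sigma$ is a counterexample. Every initial configuration arises in this way.
\end{proof}

The detour through $z(1-i)$ makes the two rejecting derivations create the same
multi-set of chunks, and \emph{no rule} steps create none. The lemma, and with it
all our lower bounds, therefore also hold if the chunk store of \cite{gf} is kept,
stores are merged by multi-set union, and states are compared up to renaming of
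fresh identifiers.

\subsection{Queue Machines}

A \emph{queue machine} $Q$ is a deterministic finite control with a queue of bits,
initially empty. In each state it halts, appends a fixed bit, or removes the oldest
bit and branches on it. We only use machines that never remove from an empty queue.
Such machines simulate Turing machines with polynomial slowdown. They keep the
configuration and an end marker in the queue and rotate it once per step.

As in \cite{lpp}, we let two pointers move along one list. The loop-free fragment
$\Step_Q$ keeps the state of $Q$ in the location and executes one instruction:
\begin{center}
\begin{tabular}{ll}
halt: & $\kw{accept}$\\
append $\beta$: & $\kw{require}\ \ty{bit}(v)=\beta$;\quad $v:=\ty{cell}[v,\open]$\\
remove: & branch on $\ty{bit}(u)$;\quad $u:=\ty{cell}[u,\open]$
\end{tabular}
\end{center}

\begin{lemma}[simulation of queue machines]
\label{lem:queue}
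Under repeatable or ranked retrieval, execute $\Step_Q$ repeatedly, starting with
$u=v$ and the initial state of $Q$. If it accepts, then $Q$ halts. If $Q$ halts
after $N$ steps, then execution number $N+1$ accepts for a suitable start value and
suitable $\ty{cell}$ and $\ty{bit}$ chunks.
\end{lemma}
\begin{proof}
Equal cues receive equal answers, so $u$ and $v$ move along the same sequence
$w_0,w_1,\dots$. Unless the fragment rejects, the $i$-th appended bit equals
$\ty{bit}(w_i)$, counting from $0$. This is what the $i$-th removal reads, so the
simulation is faithful. Conversely, take a chain $\ty{cell}(w_i,w_{i+1})$ of $N$
chunks on distinct values, and add $\ty{bit}(w_i)$ whenever the $i$-th appended bit
is $1$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We first complete the baseline.

\begin{theorem}[arbitrary retrieval]
\label{thm:arbitrary}
For every fixed bound on the number of slots of declarative types, the confluence
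problem under arbitrary retrieval is \PSPACE-complete.
\end{theorem}
\begin{proof}
Membership is lemma~\ref{lem:pspace}. A program can simulate a deterministic
polynomial-space machine on a given input in its flags. Before each step, let it
increment a counter of polynomially many flags, large enough to count all
configurations, and reject on overflow. The program is mortal, and it accepts
exactly if the machine does. Now apply lemma~\ref{lem:compile} and closure of
\PSPACE{} under complement.
\end{proof}

For the other bounds we need mortal loops that can repeat $\Step_Q$ very often.

\subsection{Repeatable Retrieval}
\label{sec:tower}

We use nested counters in the manner of Stockmeyer \cite{stockmeyer}, arranged so
that the loops also end from configurations that are never intended. Let $T_0:=1$
and $T_{k+1}:=T_k2^{T_k}$, so that $T_k\ge\exp_k(1)$.

\begin{definition}[nested loops]
The fragment $\Loop_k(x;F)$ has private registers $y_i$ and flags $c_i$ for $i<k$.
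Here $x$ is another register, and $F$ is a loop-free fragment that writes neither to
$x$ nor to these private variables. $\Loop_0(x;F)$ is $F;\ x:=\ty{next}[x,\open]$,
and $\Loop_{k+1}(x;F)$ is:
\[
\begin{array}{rl}
1 & y_k:=x;\ \ \Loop_k\bigl(y_k;\ \kw{require}\ \neg p_k(y_k)\bigr)\\
2 & \kw{repeat}\\
3 & \quad y_k:=x;\ \ \Loop_k(y_k;\ \kw{skip});\ \ c_k:=1\\
4 & \quad \Loop_k\bigl(x;\ F;\ \kw{require}\ p_k(y_k)=p_k(x)\oplus c_k;\
      c_k:=c_k\wedge p_k(x);\ y_k:=\ty{next}[y_k,\open]\bigr)\\
5 & \kw{until}\ c_k=1
\end{array}
\]
\end{definition}

When expanded, $\Loop_k(x;F)$ consists of one copy of $F$ and $2^{O(k)}$ other
instructions. We write $w^{(i)}$ for the result of applying
$\ty{next}[\,\cdot\,,\open]$ to $w$ exactly $i$ times.

\begin{lemma}[behavior of nested loops]
\label{lem:loop}
The following hold under repeatable retrieval.
\begin{enumerate}
\item If $\Loop_k(x;F)$ is entered with $x=w$ and runs to its end, it executes $F$
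 exactly $T_k$ times, with $x=w^{(0)},\dots,w^{(T_k-1)}$, and ends with
 $x=w^{(T_k)}$.
\item From every configuration inside $\Loop_k(x;F)$ and on every memory, execution
 reaches the end of the fragment, accepts or rejects.
\item For suitable $\ty{next}$ and $p_i$ chunks and a suitable start value of $x$,
 no instruction of $\Loop_k(x;F)$ outside $F$ rejects.
\item If $\Loop_{k+1}(x;F)$ runs from its entry to its end, then $|M|\ge2^{T_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (1) and (2) together by induction. The case $k=0$ is clear. For the step
to $k+1$, let
\[
\num(w):=\sum_{i<T_k}p_k(w^{(i)})\,2^i .
\]
A \emph{round} is a complete execution of lines 3 and 4. Suppose that a round starts
with $x=w$. By (1), line 3 sets $y_k=w^{(T_k)}$. Line 4 then checks bit by bit, with
carry $c_k$, that
\[
\num(w^{(T_k)})\equiv\num(w)+1\pmod{2^{T_k}} .
\]
The round ends with $x=w^{(T_k)}$, and $c_k=1$ holds exactly if
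$\num(w)=2^{T_k}-1$. None of this depends on the earlier contents of the private
variables.

From an arbitrary configuration, each inner fragment is left after finitely many
steps, by (2). After the current line has been dealt with and the beginning of line
3 is reached, $\num(x)$ grows in every round until the loop exits. So at most
$2^{T_k}$ rounds follow, which proves (2). If the fragment is entered at line 1,
that line checks $\num(x)=0$. A run to the end then has exactly $2^{T_k}$ rounds,
which proves (1). The start values of these rounds have different numbers and are
therefore different. Each occurs in the first slot of a $\ty{next}$ chunk, which
proves (4).

For (3), take distinct values $a_j$, indexed modulo $T_k$, and the chunks
$\ty{next}(a_j,a_{j+1})$. For $i<k$, add $p_i(a_j)$ if bit number $j\bmod T_i$ of
$\lfloor j/T_i\rfloor$ is $1$. This is well defined, since the condition has period
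$T_{i+1}$, which divides $T_k$. On track $p_i$, the block of length $T_i$ that starts
at $a_{rT_i}$ encodes $r\bmod2^{T_i}$. By induction on $i\le k$, all checks of a copy
of $\Loop_i$ succeed when it is entered at an index divisible by $T_i$. So we can
start with $x=a_0$.
\end{proof}

\begin{theorem}[repeatable retrieval]
\label{thm:tower}
The confluence problem under repeatable retrieval is \TOWER-complete. Moreover, for
every $k\ge1$ there is a terminating, non-confluent model of width $O(k)$ and size
$2^{O(k)}$ all of whose counterexamples have $|M|>\exp_k(1)$.
\end{theorem}
\begin{proof}
Membership is theorem~\ref{thm:upper}. Let a language be decidable in time
$\exp_{p(|w|)}(1)$ with $p$ elementary. From an input $w$, construct a queue machine
$Q$ that halts exactly if $w$ is not in the language. If it halts, it does so in
fewer than $T_k$ steps, for a suitable $k=p(|w|)+|w|+O(1)$. Consider the program
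\[
v:=u;\quad \Loop_k(x;\Step_Q);\quad \kw{reject}.
\]
It is mortal by lemma~\ref{lem:loop}(2). If it accepts a memory, then $Q$ halts by
lemma~\ref{lem:queue}. If $Q$ halts, the program accepts the union of the memories
from lemmas~\ref{lem:queue} and~\ref{lem:loop}(3), which use disjoint types. By
lemma~\ref{lem:compile}, its model is terminating, and it is confluent exactly if
$w$ is in the language. The construction takes elementary time.

For the second claim, take the model of $\Loop_{k+1}(x;\kw{skip});\ \kw{accept}$ and
apply lemma~\ref{lem:compile} together with lemma~\ref{lem:loop}(2)--(4).
\end{proof}

For these models, $\exp_k(1)\ge\exp_{\lfloor k/2\rfloor}(m)$ when $k$ is large. The
height of the tower in theorem~\ref{thm:upper} is thus optimal up to a constant
factor.

\subsection{Ranked Retrieval}
\label{sec:ranked}

A rule cannot read activations. However, if two cues match a common chunk, their
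answers are selected by the same order. A model can use this to climb the order,
and every such climb is finite.

\begin{theorem}[ranked retrieval]
\label{thm:ranked}
The confluence problem under ranked retrieval is undecidable. This holds for models
with three buffers, at most six slots per type and at most two slots per
declarative type.
\end{theorem}
\begin{proof}
For a queue machine $Q$, consider the program
\[
\begin{array}{l}
v:=u;\\
\kw{forever}\ \bigl\{\ \Step_Q;\ \ y:=e[x,\open];\ \ x':=e[\open,y];\ \
\kw{require}\ \ty{odd}(x)\ne\ty{odd}(x');\ \ x:=x'\ \bigr\}.
\end{array}
\]
It has five registers and no flags.

In a complete pass through the loop, the two answers of type $e$ are $e(x,y)$ and
$e(x',y)$. Both match the cue $e(\open,y)$, and the second is its greatest match.
The test on $\ty{odd}$ ensures $x\ne x'$, so $e(x',y)>e(x,y)$. The answer to
$e(x',\open)$ is at least $e(x',y)$. Thus the answer to $e(x,\open)$ strictly
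increases from pass to pass. There are at most $|M|$ complete passes from any
configuration, and the program is mortal.

If the program accepts, then $Q$ halts by lemma~\ref{lem:queue}. Conversely, let $Q$
halt after $N$ steps. Add to the chunks of that lemma the chunks $\ty{odd}(a_i)$ for
odd $i\le N$ and
\[
e(a_0,b_0)<e(a_1,b_0)<e(a_1,b_1)<e(a_2,b_1)<\dots<e(a_N,b_{N-1}),
\]
where all $a_i,b_i$ are distinct. Extend this order to $M$ in any way. For $i<N$,
the answer to $e(a_i,\open)$ is $e(a_i,b_i)$, and the answer to $e(\open,b_i)$ is
$e(a_{i+1},b_i)$. Starting with $x=a_0$, the program completes $N$ passes and then
accepts.

By lemma~\ref{lem:compile}, the model is terminating, and it is confluent exactly if
$Q$ does not halt.
\end{proof}

\subsection{Negated Slot Tests}
\label{sec:negation}

Implementations of ACT-R can also test that a slot differs from a value or from a
bound variable. The syntax of \cite{gf} has no such \emph{negated slot tests}. They
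invalidate lemma~\ref{lem:steps}(3), and we show that they destroy decidability as
well.

We use a theorem of Blondel, Cassaigne and Nichitiu \cite{bcn}: \emph{there is a
deterministic Turing machine $U$ with a total transition function that has no
periodic configuration.} Here a configuration consists of a state and an arbitrary
two-way infinite tape, indexed relative to the head.

\begin{theorem}[negated slot tests]
\label{thm:negation}
With negated slot tests, the confluence problem under repeatable retrieval is
undecidable. Theorems~\ref{thm:arbitrary} and~\ref{thm:ranked} remain true.
\end{theorem}
\begin{proof}
Lower bounds carry over to the larger language. The proof of
lemma~\ref{lem:pspace} also carries over, since its renaming is injective on the
values of each move. It remains to prove the first claim.

Programs may now branch on the equality of two registers. This translates to two
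rules of which exactly one applies, so lemma~\ref{lem:compile} still holds.

Order the alphabet of $U$. For a value $w$, let $\ty{sym}(w)$ be the first letter
$a$ with $p_a(w)\in M$, or the last letter if there is none. A program can branch on
$\ty{sym}$. Let $\ty{word}(w)$ be the infinite word obtained by reading $\ty{sym}$
along $w,\ty{pop}[w,\open],\dots$, padded with a fixed letter if an answer is $\bot$.
Unless it rejects, the instruction $r:=\ty{pop}[r,\open]$ deletes the first letter
of $\ty{word}(r)$. Likewise, unless it rejects, the fragment
\[
r':=\ty{push}_a[r,\open];\quad r'':=\ty{pop}[r',\open];\quad
\kw{require}\ r''=r\wedge\ty{sym}(r')=a;\quad r:=r'
\]
prefixes $\ty{word}(r)$ with $a$. Both statements hold on every memory.

Represent the two halves of the tape of $U$ by the words of two registers, and keep
its state in the location. Then a loop-free fragment $\mathrm{Tick}$ performs one
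step of $U$ or rejects. Consider
\[
v:=u;\quad\kw{forever}\ \{\ \Step_Q;\ \mathrm{Tick}\ \}.
\]
An infinite execution on a finite memory would repeat a configuration at the head
of the loop. This would give a periodic configuration of $U$. So the program is
mortal.

For every $N\ge1$, some memory allows $N$ ticks. Take as values the words of length
at most $4N$, with all chunks $\ty{push}_a(w,aw)$, $\ty{pop}(aw,w)$ and $p_a(aw)$
over them, and start both registers at a word of length $2N$. By
lemma~\ref{lem:queue}, the program accepts some memory exactly if $Q$ halts.
Lemma~\ref{lem:compile} completes the proof.
\end{proof}

\subsection{Consequences for Translations to CHR}
\label{sec:chr}

The bounds concern the models themselves. They therefore apply to every conceivable
revision of the translation in \cite{gf}.

\begin{corollary}[limits of translations]
\label{cor:chr}
Let $\mathcal P$ be a class of CHR programs, possibly equipped with invariants, and
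suppose that an algorithm decides confluence of its terminating members. Call a
translation to $\mathcal P$ \emph{faithful} if it maps every terminating model to a
terminating program that is confluent exactly if the model is.
\begin{enumerate}
\item Under ranked retrieval, no faithful translation is computable. The same holds
 under repeatable retrieval with negated slot tests.
\item Under repeatable retrieval, a faithful translation and the algorithm cannot
 both run in elementary time.
\end{enumerate}
\end{corollary}
\begin{proof}
The composition of the two decides the confluence problem. Apply
theorems~\ref{thm:ranked}, \ref{thm:negation} and~\ref{thm:tower}.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is the confluence test that was built on the translation in
\cite{gf}. We discuss it first and then turn to the sources of our techniques.

\subsection{Confluence Analysis According to Gall and Fr\"uhwirth}

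In \cite{gfconf}, the CHR states that represent ACT-R states are characterized by a
decidable invariant. Confluence of a terminating model is reduced to joinability of
the critical pairs that satisfy this invariant, and the criterion is presented as a
decidable test. Requests enter through a built-in constraint whose meaning the
architecture supplies.

Our results show that decidability depends on this meaning as soon as the memory
ranges over all finite contents. Ranked retrieval is a deterministic request
function that is trivial to compute. Still, by theorem~\ref{thm:ranked} and the
remark after lemma~\ref{lem:compile}, it admits no exact and effective criterion.
For repeatable retrieval, theorem~\ref{thm:upper} provides a decision procedure. We
are not aware of earlier complexity bounds for confluence of ACT-R models.

\subsection{Other Work}

Langenfeld, Westphal and Podelski \cite{lwp} analyze given ACT-R models by a
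translation to timed automata. Outside ACT-R, it is known that termination need not
make confluence decidable. An example is graph rewriting \cite{plump}.

Lemma~\ref{lem:pspace} adapts the local view of a database that underlies the
\PSPACE{} results for database-driven systems; see Boja\'nczyk, Segoufin and
Toru\'nczyk \cite{bst}. Under repeatable retrieval, our programs are essentially the
program schemas of Luckham, Park and Paterson \cite{lpp}. Their free interpretations
are the pattern for the unfolding, and their two-head simulation is the pattern for
lemma~\ref{lem:queue}.

Mathur, Madhusudan and Viswanathan \cite{mmv} make verification of uninterpreted
programs decidable by restricting the recomputation of terms, which bounds
path-width. Small interfaces are a condition of the same kind. We do not assume this
condition. Lemma~\ref{lem:shrink} shows that it must hold somewhere in every
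sufficiently long derivation in an unfolding.

Nested counters are due to Stockmeyer \cite{stockmeyer}. Guarding a search by
recursive calls, so that it is safe from arbitrary configurations, goes back to
Hooper \cite{hooper}. A non-elementary bound for termination from arbitrary storage
contents is also known for channel machines with insertion errors \cite{bmosw}. The
aperiodic machine of section~\ref{sec:negation} is taken from \cite{bcn} as a black
box.

\section{Conclusion}

We have classified confluence of terminating ACT-R models for three retrieval
mechanisms over finite, read-only memories. With arbitrary retrieval and boundedly
many slots per declarative type, the problem is \PSPACE-complete. Making retrieval
repeatable keeps it decidable, at the price of a tower of exponentials. Adding either
a common activation order or negated slot tests makes it undecidable. An analysis
that covers ranked retrieval on all memories must therefore be incomplete, and the
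two coarser mechanisms provide sound approximations.

Our upper bounds rely on termination from all states, and they do not cover memories
that grow during a derivation. Many practical models, such as the counting model,
terminate only on memories of an intended shape. It would be useful to know which
invariants on memories are compatible with unfolding and folding, since the method
of section~\ref{sec:upper} may extend to invariant-based confluence for them.

\end{document}
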